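\documentclass[11pt,a4paper]{scrartcl}
\usepackage[square,authoryear]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Clustering on the Stiefel manifold: a corrected prediction bound with an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the prediction bound of Chr\'etien and Guedj for clustering by generalized Bayesian matrix factorisation. As printed, the bound is false. We make three amendments to its setting and show that none of them can be dropped. We then prove the amended bound, in a sharper form and for all values of the tuning parameters. The proof consists of one volume comparison, a covering argument and Jensen's inequality.
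\end{abstract}

\section{Introduction}

Clustering $n$ points into $K$ groups amounts to choosing a projection of rank $K$, namely the one which replaces each point by the mean of its group. This projection factorises as $UU^t$, where $U$ has orthonormal, non-negative columns. Clustering can therefore be studied as a low rank estimation problem.

\subsection{Historical background}

This description of a partition is familiar from work on $k$-means \citep{BMD}, and the use of the factor $U$ as the unknown follows \citet{BM}. \citet{CG} put a Gibbs posterior on $U$. Their main result (Theorem 1) is a prediction bound which involves no separation between the clusters.

Their argument follows the analysis of non-negative matrix factorisation by \citet{AG}. It starts from the PAC-Bayesian inequality of \citet{DT} and restricts the prior to a product of two small balls. The resulting Kullback--Leibler divergence is then bounded by Gaussian concentration and a small ball estimate on the Stiefel manifold. We know of no later proof or correction. General risk bounds for Gibbs posteriors in singular models were recently given by \citet{WY}, with constants that depend on the model.

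\subsection{Our contribution}

The theorem of Chr\'etien and Guedj cannot be proved as printed: Theorem \ref{thm:neg} gives counterexamples. Our main result, Theorem \ref{thm:main}, establishes their inequality, with the same right-hand side, after three amendments which these examples call for. The proof uses no PAC-Bayesian theorem, no divergence computation and no concentration inequality. The auxiliary parameters $\epsilon,c_U,c_O,\nu_{\min}$ play no part in it, and the constants do not depend on the data.

The idea is to shrink each sublevel set of the loss towards the rotations of the oracle. A model for this is the bound of \citet{KV} for linear losses on convex sets, where the mean excess loss is at most dimension times temperature. We replace convexity by Procrustes alignment, a standard tool in low rank optimisation \citep{Tu}, which \citet{MR} also used for Gibbs measures. We control the loss of volume by monotonicity, as in \citet{Mc}. The use of Jensen's inequality is the usual one in PAC-Bayesian theory \citep{Ca}, and our first counterexample is an instance of label switching \citep{JHS}.

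Section \ref{sec:main} contains the statements, and Sections \ref{sec:proof} and \ref{sec:neg} the proofs.

\subsection{Notation}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the Frobenius scalar product. Balls, distances and the Lebesgue measure $\vol$ on $\mathbb R^{n\times R}$ refer to $\|\cdot\|_F$. The Stiefel manifold $\mathbb O_{n,R}$ consists of the $n\times R$ matrices with orthonormal columns, and $\mathbb O_{n,R,+}$ of those which also have non-negative entries. The absolute value $|O|$ is taken entrywise.

\section{Non-negative factorisation and the prediction bound}\label{sec:main}

\subsection{Model and ideal solution}

The data form a matrix $X=M+E\in\mathbb R^{d\times n}$, where the noise $E$ is fixed. The columns of $M$ are constant on each of the clusters $I_1,\dots,I_K$, which partition $\{1,\dots,n\}$. Set $T^*_{i,j}=1/|I_k|$ if $i$ and $j$ lie in the same cluster $I_k$, and $T^*_{i,j}=0$ otherwise. Then $MT^*=M$. For $R\in\{1,\dots,n\}$, put
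\[
\mathcal F=\{\tilde U\in\mathbb O_{n,R,+}: M\tilde U\tilde U^t=M\},
\qquad \nu(V)=\|E(I-VV^t)\|_F .
\]
We assume that $\mathcal F$ is not empty, since otherwise the upper bounds below are infinite.

\subsection{Prior and generalized posterior}

Fix $\lambda,\mu>0$. Under the prior $\pi$, the latent matrix $O$ has the uniform law $\pi_O$ on $\mathbb O_{n,R}$, and $U-|O|$ is independent of $O$ with i.i.d.\ $\mathcal N(0,\mu^2)$ entries. The generalized posterior is the probability measure
\[
Z_\lambda^{-1}\exp\Big(-\frac\lambda2\|X-XUU^t\|_F^2\Big)\,\pi(dU,dO).
\]
From now on $(U,O)$ is a draw from it. Expectations are taken over the randomness of the estimator.

\subsection{The error bound}

Let $\nu_{\min}\le\min_{\mathcal F}\nu$ and $\nu_{\max}\ge\max_{\mathcal F}\nu$. Let $\epsilon>0$ and $c_U>c_O>0$ satisfy
\begin{equation}\label{eq:cu}
c_U(2+c_U)\le\epsilon\,\frac{\nu_{\min}}{\|M\|+\|E\|},
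\end{equation}
and put $D=nR-\frac12(R^2+R)$. Theorem 1 of \citet{CG} asserts that, for the posterior mean $\hat U=\mathbb E[U]$ and small enough universal constants $c$ and $\rho$,
\begin{multline}\label{eq:CG}
\mathbb E\|M(T^*-\hat U\hat U^t)\|_F\le(1+\epsilon)\min_{\tilde U\in\mathcal F}\bigg\{\|M(T^*-\tilde U\tilde U^t)\|_F\\
+\Big[\exp\Big(\tfrac12\big(\sqrt{c_U^2-c_O^2}-\sqrt{nR}\big)^2\Big)-1\Big]^{-1/2}\\
+\sqrt{D\log(\rho^{-1})+\log(c^{-1})}+(2+\epsilon)\nu_{\max}\bigg\}.
\end{multline}
We amend this as follows.
\begin{itemize}
\item[(A1)] The estimator $\hat U$ is the draw $U$ with its columns orthonormalised. (The draw has rank $R$ almost surely. The algorithm of Chr\'etien and Guedj is itself meant to return a draw.)
\item[(A2)] The number $\nu_{\max}$ bounds $\nu$ on all of $\mathbb O_{n,R}$. (This is the maximum they estimate for Gaussian noise in their Section 6.2.)
\item[(A3)] How small $c$ and $\rho$ must be may depend on $n$, $\lambda$ and $\mu$, and on nothing else.
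\end{itemize}

\begin{theorem}\label{thm:main}
Let $\kappa=4n(\mu+\mu^{-1})$, and let $\hat U$ be either the draw $U$ or its orthonormalisation. Then
\begin{equation}\label{eq:main}
\mathbb E\|M(T^*-\hat U\hat U^t)\|_F\le\min_{\mathcal F}\nu+\mathbb E[\nu(\hat U)]+15\sqrt{\frac{nR\log\kappa}{\lambda}} .
\end{equation}
Consequently, \eqref{eq:CG} holds for all $0<c,\rho\le\kappa^{-675/\lambda}$, provided that $\nu_{\max}$ also bounds $\mathbb E[\nu(\hat U)]$. In particular, it holds under {\rm(A1)--(A3)}.
\end{theorem}

By convexity of the norm, the same bounds apply to $\|M(T^*-\hat T)\|_F$ for the deterministic estimator $\hat T=\mathbb E[\hat U\hat U^t]$. Averaging is thus harmless if it is applied to the product, as in \citet{AG}.

The next result shows that \eqref{eq:CG} fails when any one amendment is withdrawn and the other two are kept.

\begin{theorem}\label{thm:neg}
In {\rm(a)} and {\rm(b)}, let $n=3$ and $d=K=R=2$, and fix any $\lambda,\mu>0$ and $c,\rho\in(0,1)$.
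\begin{itemize}
\item[\rm(a)] For $\hat U=\mathbb E[U]$, inequality \eqref{eq:CG} fails for some $M$ and $E$, even with $\nu_{\max}=\|E\|_F$.
\item[\rm(b)] For any estimator $\hat U\in\mathbb R^{n\times R}$ computed from $X$, randomised or not, inequality \eqref{eq:CG} with $\nu_{\max}=\max_{\mathcal F}\nu$ fails for some $M$ and $E$.
\item[\rm(c)] Let $d=K=R=1$, $n\ge5$, $\mu\ge1$ and $\lambda>0$, and let $n\mu^2$ exceed a suitable absolute constant. There is an $M$ such that, for all small enough $E$, both estimators of Theorem \ref{thm:main} satisfy
\[
\mathbb E\|M(T^*-\hat U\hat U^t)\|_F\ge\frac14\sqrt{\frac{n\log(n\mu^2)}{\lambda}} .
\]
\end{itemize}
\end{theorem}

In (c), with $\epsilon=1$, $c$ and $\rho$ fixed and $E$ small, the right-hand side of \eqref{eq:CG} is $O(\sqrt n)$. The constants must therefore depend on each of $n$, $\lambda$ and $\mu$. In this regime the last term of \eqref{eq:main} is also optimal up to a numerical factor.

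The three parts correspond to three gaps in the original proof. Its Section 5.1 applies a bound for the mean of a product to a product of means. Its Section 5.5 uses $\nu(\hat U)\le\nu_{\max}$, although $\hat U$ need not lie in $\mathcal F$. Its Sections 5.3 and 5.4 bound the prior mass of a ball independently of its radius $c_O$, and omit a factor $1/\lambda$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Put $N=nR$ and $\delta=\mu\sqrt N$. The choice of $\kappa$ ensures that
\[
\kappa\ge\max\{8,\ \delta,\ 1/\delta,\ 2\sqrt R,\ 1+2\sqrt R/\delta\}.
\]
With the rescaled quantities
\[
r(U)=\sqrt{\lambda/N}\,\|X(I-UU^t)\|_F,\qquad g(U,O)=\|U-|O|\|_F/\delta,
\]
the posterior reads $Z^{-1}e^{-N(r^2+g^2)/2}\,dU\,\pi_O(dO)$ for some constant $Z$. Fix $U^0\in\mathbb O_{n,R,+}$. The function $r$ takes a constant value $r_0$ on the orbit $\mathcal S=\{U^0Q:Q\in\mathbb O_{R,R}\}$. Define
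\begin{align*}
G&=\{V\in\mathbb R^{n\times R}: r(V)^2\le r_0^2+1,\ \dist(V,\mathcal S)\le\delta\},\\
w(U)&=\max\{\kappa,\ r_0,\ r(U),\ \dist(U,\mathcal S)\}.
\end{align*}
The volume of $G$ depends on the data, but we never estimate it. It appears in both lemmas below and then cancels.

\subsection{Bounding the volume of the sublevel sets}

\begin{lemma}\label{lem:vol}
We have $\int w(U)^{-6N}dU\le\vol G$.
\end{lemma}

\begin{proof}
Fix $s\ge\kappa$ and put $\tau=s^{-5}$. For each $U$ with $w(U)\le s$, choose a polar decomposition $(U^0)^tU=QH$, with $Q$ orthogonal and $H$ symmetric positive semi-definite. Set
\[
W=U^0Q,\qquad\Delta=U-W,\qquad V=W+\tau\Delta .
\]
Since $W^tU=H$, the matrix $W$ maximises $\langle U,\cdot\rangle$ on $\mathcal S$. It is thus a nearest point to $U$ in $\mathcal S$, and $\|\Delta\|_F\le s$.

We first show that $V\in G$. Expanding the products gives
\begin{align*}
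\Delta(I+H)&=(I-WW^t)\Delta-(I-UU^t)W,\\
I-VV^t&=(1-\tau)(I-WW^t)+\tau(I-UU^t)+\tau(1-\tau)\Delta\Delta^t .
\end{align*}
As $\|(I+H)^{-1}\|\le1$, the first identity yields $\sqrt{\lambda/N}\,\|X\Delta\|_F\le r_0\|\Delta\|+r(U)\le s^2+s$. The second then yields
\[
r(V)\le r_0+\tau(s+s^2+s^3)\le r_0+2s^{-2}.
\]
Since $r_0\le s$ and $s\ge8$, we get $r(V)^2\le r_0^2+1$. Also $\dist(V,\mathcal S)\le\tau s\le\delta$, so $V\in G$.

Now let $U'$ be a second such matrix, with associated $W'$ and $V'$. Adding $\langle U,W-W'\rangle\ge0$ and $\langle U',W'-W\rangle\ge0$ gives $\langle U-U',W-W'\rangle\ge0$. Hence
\[
\langle U-U',V-V'\rangle\ge\tau\|U-U'\|_F^2,\qquad\text{and so}\qquad\|V-V'\|_F\ge\tau\|U-U'\|_F .
\]
Thus $\{w\le s\}$ is the image of a subset of $G$ under a $\tau^{-1}$-Lipschitz map, and its volume is at most $s^{5N}\vol G$. Finally,
\[
\int w^{-6N}dU=6N\int_\kappa^\infty s^{-6N-1}\vol\{w\le s\}\,ds\le6\kappa^{-N}\vol G\le\vol G.\qedhere
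\]
\end{proof}

\subsection{Lower bound on the normalising constant}

\begin{lemma}\label{lem:Z}
We have $Z\ge\kappa^{-2N}e^{-N(r_0^2+10)/2}\vol G$.
\end{lemma}

\begin{proof}
Any subset of $\mathbb O_{n,R}$ is covered by at most $(1+2\sqrt R/\delta)^N\le\kappa^N$ balls of radius $\delta$ centred in that subset. Indeed, the balls of radius $\delta/2$ around a maximal $\delta$-separated family are disjoint and lie in a ball of radius $\sqrt R+\delta/2$.

Apply this to $\mathbb O_{n,R}$. The balls have equal $\pi_O$-measure, so the set $\Omega=\{O:\|O-U^0\|_F\le\delta\}$ satisfies $\pi_O(\Omega)\ge\kappa^{-N}$.

Apply it next to $\mathcal S$. The doubled balls cover $G$, and they meet it in equal volumes because $G$ is invariant under $V\mapsto VQ$. So $G_0=\{V\in G:\|V-U^0\|_F\le2\delta\}$ has volume at least $\kappa^{-N}\vol G$.

Since $U^0$ is non-negative, $\||O|-U^0\|_F\le\|O-U^0\|_F$. Hence $g\le3$ and $r^2+g^2\le r_0^2+10$ on $G_0\times\Omega$. Integrating over this set proves the claim.
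\end{proof}

\subsection{Combining the lemmas}

\begin{proposition}\label{prop}
We have $\mathbb E[r]\le r_0+15\sqrt{\log\kappa}$.
\end{proposition}

\begin{proof}
The posterior has a bounded density with respect to the prior, so all the moments below are finite. By the two lemmas,
\[
\mathbb E\big[e^{N(r^2+g^2)/2}\,w^{-6N}\big]=\frac1Z\int w^{-6N}dU\le\kappa^{2N}e^{N(r_0^2+10)/2}.
\]
Jensen's inequality turns this into
\[
\mathbb E[r^2+g^2]\le r_0^2+10+4\log\kappa+12\,\mathbb E[\log w].
\]
Since $\dist(U,\mathcal S)\le\delta g+2\sqrt R$, we have $w\le\kappa(1+r_0+r+g)$, and so $\log w\le\log\kappa+r_0+r+g$. Completing the squares, we find
\[
\mathbb E\big[(r-6)^2+(g-6)^2\big]\le(r_0+6)^2+46+16\log\kappa .
\]
Therefore $\mathbb E[r]\le r_0+12+\sqrt{46+16\log\kappa}$, and the claim follows because $\log\kappa\ge2$.
\end{proof}

\subsection{End of the proof}

Let $U^0$ minimise $\nu$ on $\mathcal F$, so that $\|X(I-U^0(U^0)^t)\|_F=\min_{\mathcal F}\nu$. If $\Pi$ is the orthogonal projection onto the range of $U$, then $I-\Pi=(I-UU^t)(I-\Pi)$. Hence $r(\hat U)\le r(U)$ for both choices of $\hat U$. As $MT^*=M=X-E$,
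\[
\|M(T^*-\hat U\hat U^t)\|_F\le\sqrt{N/\lambda}\;r(U)+\nu(\hat U),
\]
and Proposition \ref{prop} gives \eqref{eq:main}.

To deduce \eqref{eq:CG}, bound the first two terms of \eqref{eq:main} by $2\nu_{\max}$. Since $R\le n$, we have $N\le2D+R$ and $R\le D+1$. The square of the third term is thus at most
\[
\frac{675}{\lambda}(D+1)\log\kappa\le D\log(\rho^{-1})+\log(c^{-1}).
\]
The remaining terms of \eqref{eq:CG} are non-negative. \qed

\paragraph{Remark.}
Lemma \ref{lem:vol} serves only to make the constants independent of the data. If they may depend on the radius $c_U$, as they must in any argument which restricts the prior to a ball of that radius, a few lines suffice. Let $B$ be the ball of radius $c_U$ around $U^0$. On $B$ we have $\|UU^t-U^0(U^0)^t\|_F\le c_U(2+c_U)$, so $r\le(1+\epsilon)r_0$ by \eqref{eq:cu}. Jensen's inequality gives
\[
\mathbb E[r^2]\le\frac2N\log\mathbb E\big[e^{Nr^2/2}\big]=\frac2N\log\frac1{Z_\lambda}\le(1+\epsilon)^2r_0^2+\frac2N\log\frac1{\pi(U\in B)} .
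\]
The covering argument gives $\pi(U\in B)\ge(1+4\sqrt R/c_U)^{-N}\,\mathbb P(4\mu^2\chi^2_N\le c_U^2)$, and one concludes as above.

\section{Proof of Theorem \ref{thm:neg}}\label{sec:neg}

For (a) and (b), let
\[
A_1=\begin{bmatrix}1&0&0\\0&1&1\end{bmatrix},\qquad
A_2=\begin{bmatrix}1&1&0\\0&0&1\end{bmatrix},\qquad
J=\begin{bmatrix}0&1&0\\0&0&0\end{bmatrix}.
\]
We take $M=20sA_j$ with $s$ large, and $E=sJ$ or $E=sJ-M$. Since $M$ has rank $2$, every $\tilde U\in\mathcal F$ satisfies $\tilde U\tilde U^t=T^*$, so $\nu=s/\sqrt2$ on $\mathcal F$. Also $\|M\|+\|E\|\le58s$. Thus \eqref{eq:cu} holds for all $s>0$ with $\nu_{\min}=s/\sqrt2$, $\epsilon=1$, $c_U=0.002$ and $c_O=0.001$. The right-hand side of \eqref{eq:CG} is then $6\nu_{\max}+C$, where $C$ does not depend on $s$.

\subsection{The posterior mean}

Take $j=1$, $E=sJ$ and $\nu_{\max}=\|E\|_F=s$. Swapping the two columns of both $U$ and $O$ preserves the prior and the loss. The two columns of $\hat U=\mathbb E[U]$ are therefore equal, and $M\hat U\hat U^t$ has rank at most one. So $\|M-M\hat U\hat U^t\|_F$ is at least the second singular value of $M$, which is $20s$. This exceeds $6s+C$ for large $s$. The argument applies equally to any scalar multiple of $\mathbb E[U]$.

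\subsection{The definition of $\nu_{\max}$}

Take $E=sJ-M$ and $\nu_{\max}=s/\sqrt2$. Then $X=sJ$ for both values of $j$, so $\hat U$ has the same law in both cases. Let $z\in\mathbb R^3$ be a unit vector with $\hat U^tz=0$. The least eigenvalue of $A_1^tA_1+A_2^tA_2$ is $2-\sqrt2>1/2$, so
\[
\sum_{j=1}^2\|A_j(I-\hat U\hat U^t)\|_F\ge\|A_1z\|+\|A_2z\|\ge1/\sqrt2 .
\]
For one value of $j$, the left-hand side of \eqref{eq:CG} is thus at least $10s/\sqrt2$. This exceeds $6s/\sqrt2+C$ for large $s$.

\subsection{The constants}

Let $m=n\mu^2$, $\sigma^2=n\log m/(4\lambda)$, $u=n^{-1/2}(1,\dots,1)^t$ and $M=\sigma u^t$. Suppose first that $E=0$. Writing $U=hu+b$ with $b\perp u$, we have
\[
\|X-XUU^t\|_F^2=\sigma^2\big((1-h^2)^2+h^2\|b\|^2\big).
\]
Under the prior and given $O$, the variables $h$ and $b$ are independent. The first is Gaussian with mean in $[0,1]$ and variance $\mu^2\in[1,m]$. The second satisfies $\|b\|\le3\sqrt m$ with probability at least $3/4$, by Markov's inequality. So the event $\{|h|\le1/(3\sqrt m),\ \|b\|\le3\sqrt m\}$ has prior mass at least $c_0/m$, for an absolute $c_0>0$. The loss is at most $2\sigma^2$ there, whence $Z_\lambda\ge c_0m^{-1-n/4}$.

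If $\|b\|\le|h|$, then either $|h|\ge2$, in which case the loss is at least $9\sigma^2$, or $\|U\|\le3$. The ball $\{\|U\|\le3\}$ has volume at most $(18\pi e/n)^{n/2}$, and hence prior mass at most $(9e/m)^{n/2}$. The posterior probability of $\{\|b\|\le|h|\}$ is therefore at most
\[
c_0^{-1}m\Big(m^{-7n/8}+(81e^2/m)^{n/4}\Big),
\]
which tends to $0$ as $m\to\infty$, uniformly in $n\ge5$.

If $\|b\|>|h|$, then, since $\hat U$ is a multiple of $U$,
\[
\|M(T^*-\hat U\hat U^t)\|_F\ge\sigma\dist(u,\mathbb RU)=\sigma\|b\|/\|U\|\ge\sigma/\sqrt2 .
\]
The expected error thus exceeds $\sigma/2$ for large $m$. It is continuous in $E$ by dominated convergence, so the same holds for all small $E$. These include non-constant $E$, for which $\nu_{\min}$ can be taken positive and \eqref{eq:cu} can be met. \qed

\end{document}
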